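# Flat Kernels Are the Hardest in Sparse Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for blind deconvolution usually improve as the spectrum of the kernel becomes flatter. We ask whether flatness also helps computation, and find that in the sparse model it does the opposite. Let an $s_h$-sparse kernel be convolved with a length-$M$ signal that is $s_x$-sparse in a Gaussian dictionary of $N$ atoms. We study kernels that consist of an all-pass filter and one echo of amplitude $\tau$, so that $\tau$ measures the spectral ripple. Suppose $t=\min\{s_x,\sqrt N,\tau^{-2}\}\ge s_h$. We give a polynomial-time algorithm that recovers both factors when $M\gtrsim s_x+s_ht$, up to logarithmic factors. When $M^{1+\varepsilon}\le s_ht$, we prove that polynomials of degree $c\log M$ cannot detect the signal and that statistical query algorithms need $M^{c\log M}$ queries. The threshold therefore rises as the ripple vanishes. For large dictionaries it reaches the product $s_hs_x$ found in existing guarantees. The lower bound rests on a construction of superpolynomially many sparse all-pass kernels with nearly optimal cross-correlation.

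## 1 Introduction

### 1.1 Motivation

In sparse blind deconvolution one observes the circular convolution $f=h\circledast Cx$. The dictionary $C\in\mathbb C^{M\times N}$ is known, while the $s_h$-sparse kernel $h$ and the $s_x$-sparse vector $x$ are not. Most analyses involve the flatness parameter
$$\mu=\frac{\|\hat h\|_\infty}{\|h\|}\ge 1,\qquad \hat h_j=\sum_{l\in\mathbb Z_M}h_le^{-2\pi ijl/M}.$$
Chen, Lan and Zhao [1] identify both supports from about $s_hs_x$ measurements. They then refine the estimate by a thresholded Wirtinger flow, a step that needs only about $\mu^2(s_h+s_x)$ measurements. As elsewhere in the literature, $\mu=1$ is the best case of their bounds.

It need not be the best case for finding an initial point. The power spectrum of $f$ is a noisy view of $|\hat h|^2$, and its accuracy does not depend on $s_x$. Ripples in this spectrum carry information about the positions of the taps, and a flat spectrum carries none. We therefore ask:

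*How does the number of measurements needed for efficient recovery behave as $\mu$ decreases to $1$?*

### 1.2 Related Work

**Subspace priors.** Flatness enters the convex analysis of [2], the nonconvex analysis of [3], and the recent invex formulation of [4]. In that setting, flat kernels are recovered efficiently at nearly optimal sample size.

**Sparsity priors.** Lee et al. [5] obtain nearly linear sample complexity for flat signals with dominant coefficients, using two random dictionaries and an exact nonconvex projection. For our model, Flinth, Roth and Wunder [6] prove recovery from about $s_hs_x$ measurements with no flatness or amplitude condition. For unstructured Gaussian measurements, the cost of initialization is studied in [7, 8].

**Computational lower bounds.** Quadratic barriers are known for sparse PCA and submatrix detection [9, 10]. We use the statistical query model [11] and the low-degree method [12]. Our Hermite calculation is a complex analogue of the one for spiked Wishart matrices [13]. Lower bounds of this kind normally plant a uniformly random support. That choice fails here, because such supports can be read off the autocorrelation, as Jaganathan and Hassibi [14] showed for exact difference sets.

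**Flat spectra.** It is classical that an all-pass factor cannot be identified from the response to an unobserved white Gaussian input [15]. Nearly flat filters on a fixed interval include Huffman sequences [16] and Kahane's ultraflat polynomials [17]. We need flat filters that also hide their support.

### 1.3 Our Contributions

- **Sparse All-Pass Kernels:** We construct a distribution on $s$-sparse kernels that are flat to any prescribed polynomial accuracy. Two independent draws have cross-correlation at most $M^\varepsilon/s$, except with probability $M^{-c\log M}$ (Theorem 1).
- **A Lower Bound at the Product:** We prove low-degree and statistical query lower bounds below $s_h\min\{s_x,\sqrt N,\tau^{-2}\}$ (Theorem 2). To our knowledge, this is the first evidence that the product $s_hs_x$ cannot be avoided for kernels that are sparse in time.
- **A Matching Algorithm:** We attain this threshold up to logarithmic factors, with linear convergence and stability under noise (Theorem 3). Adding one tap of typical size to a hard kernel lowers the requirement from $s_hs_x$ to $s_x+s_h^2$.
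- **A Separation from Random Kernels:** For comparison, we adapt [14] to show that kernels with random support need only about $s_x+s_h^{2+\varepsilon}$ measurements (Theorem 4).

## 2 Technical Overview

A hard prior must have an essentially constant power spectrum, and two independent draws from it must be almost orthogonal with overwhelming probability. A generic $s$-sparse kernel has $s$ coefficients but about $s^2$ autocorrelation lags to cancel, so the support has to be structured.

We start from a fixed unimodular function $e^{i\phi(\theta)}$ with evenly spread Fourier coefficients, and multiply $m\asymp\log s$ randomly dilated copies $e^{i\phi(n_a\theta)}$. The product is still unimodular. Truncating each factor separately would cost too many taps. A single Taylor truncation of the whole product leaves only $e^{O(m)}$ taps, located at small integer combinations of the secret delays $n_1,\dots,n_m$. Two such kernels correlate strongly only if their delays satisfy $\Omega(m)$ independent linear relations. This has probability $M^{-\Omega(m)}$.

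Given $(h,x)$, the data are jointly Gaussian. Both lower bounds then reduce to a trace with two terms. One is the product of the kernel overlap and the signal overlap. The other is the overlap of the two ripples, which carries a factor $\tau^2$.

The algorithm exploits the second term. The echo acts like the reference wave in holography [18], so the autocorrelation of the kernel contains a copy of the kernel scaled by $\tau$. Thresholding extracts this copy together with its mirror image. The dictionary then selects the right shift, and a local iteration removes the remaining error.

**Notation.** Inner products are conjugate-linear in the first argument. We write $Fw=\hat w$ and $\langle z,z'\rangle_M=M^{-1}\sum_j\bar z_jz'_j$, so that $\|\hat w\|_M=\|w\|$. Products and moduli of frequency-domain vectors are entrywise. The standard basis vectors are $e_l$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The operator $\mathcal T_s$ keeps the $s$ largest entries, and $\mathcal U_s(z)=\mathcal T_s(z)/\|\mathcal T_s(z)\|$. We set
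$$L=\log(MN),\qquad \Lambda=10\sqrt L,\qquad \kappa=L^{-2}.$$
From now on $C$ and $c$ denote positive constants that may change between occurrences, and $M$ is sufficiently large.

## 3 Sparse Blind Deconvolution

After a Fourier transform and a rescaling, the model of [1] reads
$$y=\hat h\,(Ax)+\sigma\nu, \tag{1}$$
where $A\in\mathbb C^{M\times N}$ has rows $a_j^\top$ and $\nu$ is noise. The algorithm knows $y$, $A$, $s_h$ and $s_x$. It does not need $\tau$.

### 3.1 Initialization from a Candidate List

Define
$$Z=F^{-1}\operatorname{diag}(y)\bar A,\qquad Y=ZZ^{\mathsf H}-(N-1)F^{-1}\operatorname{diag}(|y|^2)F^{-\mathsf H}.$$
The matrix $Z$ is the adjoint matrix of [1], and $\mathbb EZ=hx^\top$. Let $r=F^{-1}|\hat h|^2$ be the autocorrelation of $h$. Let $\tilde r$ be $F^{-1}|y|^2$ with its entry at lag $0$ set to zero. The list $\mathcal W$ consists of

- (W1) the vectors $e_l$;
- (W2) the vectors $\mathcal U_{s_h}(Ye_l)$;
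- (W3) all cyclic shifts of $\mathcal U_{2s_h}(\tilde r)$.

The first family follows the thresholding initializer of [7], and the second follows covariance thresholding [19]. The third uses the ripple.

**Algorithm 1 (Initialization).** For each $w\in\mathcal W$ compute
$$x_w=\mathcal U_{s_x}(Z^\top\bar w),\qquad h_w=\mathcal T_{s_h}(Z\bar x_w).$$
Return as $(h^0,x^0)$ the pair with the largest $\|h_w\|$.

### 3.2 Clipped Thresholded Flow

Let $\operatorname{clip}$ project each entry onto the disc of radius $2\Lambda$. The update of $x$ is the thresholded gradient step of [1], applied with a clipped spectrum. The update of $h$ divides by the current signal wherever that is safe.

**Algorithm 2 (Refinement).** For $k=0,1,\dots$:

1. Set $G=\operatorname{clip}(Fh^k)$ and
$$x^{k+1}=\mathcal U_{s_x}\Big(x^k+\frac{A^{\mathsf H}\big[\bar G\,(y-G\,Ax^k)\big]}{M\|h^k\|^2}\Big).$$
2. Set $\zeta=Ax^{k+1}$. Let $U_j=y_j/\zeta_j$ if $|\zeta_j|\ge\kappa$, and $U_j=(Fh^k)_j$ otherwise.
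3. Set $h^{k+1}=\mathcal T_{s_h}(F^{-1}\operatorname{clip}(U))$.

Algorithm 1 and each iteration of Algorithm 2 take polynomially many arithmetic operations in $M$ and $N$.

## 4 Main Results

We measure the error by
$$d_k=\min_{|\alpha|=1}\big(\|h^k-\alpha h\|+\|x^k-\bar\alpha x\|\big).$$

**Assumption 1.** *The entries of $A$ and $\nu$ are independent $\mathcal{CN}(0,1)$ variables, and $0\le\sigma\le1$. The vector $x$ is an $s_x$-sparse unit vector, and $h$ is $s_h$-sparse with $\frac12\le\|h\|\le2$.*

Call a unit vector $g$ *all-pass* if $\big||\hat g_j|^2-1\big|\le M^{-2}$ for all $j$. Call a delay $n_0$ *admissible* for $g$ if $|g_{n_0}|\le\frac14$ and $|(g\circledast g)_{2n_0}|\le\frac12$.

**Assumption 2.** *The kernel is $h=g+\tau e_{n_0}$, where $g$ is all-pass and $(s_h-1)$-sparse, $n_0$ is admissible, and $\tau\ge0$.*

At most 23 of the $M$ delays are inadmissible. These kernels have $\mu-1\asymp\tau$ for $1/M\le\tau\le1$, and $\mu\le1+M^{-2}$ for $\tau=0$ (Appendix A.1).

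**Assumption 3.** *The parameters satisfy $2\le s_h\le t:=\min\{s_x,\sqrt N,\tau^{-2}\}$.*

Thus the kernel is the sparser factor, and the echo is no larger than a typical tap.

Our first theorem supplies the hard kernels.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $K\ge2$. There is $c>0$ such that, for all large $M$ and all integers $1\le s\le\sqrt M$, some distribution $\pi$ on real $s$-sparse unit vectors has the following properties. It is invariant under time reversal. Every $g$ in its support satisfies $\max_j\big||\hat g_j|^2-1\big|\le M^{-K}$. Independent $g,g'\sim\pi$ satisfy*
$$\|g\|_\infty^2\le \frac{M^\varepsilon}{s},\qquad\|g\circledast g'\|_\infty\le \frac{M^\varepsilon}{s}$$
*with probability at least $1-M^{-c\log M}$.*

Both bounds are optimal up to the factor $M^\varepsilon$. For the second, note that $g\circledast g'$ has norm $1+o(1)$ and at most $s^2$ taps.

### 4.1 Lower Bound

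Let $\mathbb P_0$ be the law under which the $y_j$ are i.i.d. $\mathcal{CN}(0,1+\tau^2+\sigma^2)$ and independent of $A$.

A *statistical query* is a $[0,1]$-valued function of one measurement $(j,y_j,a_j)$, with $j$ uniform. If its mean given $(h,x)$ is $\bar q$, the oracle $\mathrm{VSTAT}(M)$ of [11] may return any number within $\max\{1/M,\sqrt{\bar q(1-\bar q)/M}\}$ of $\bar q$. This is the accuracy that $M$ samples provide.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. There is $c>0$ such that the following holds for large $M$. Suppose that Assumption 3 holds and*
$$M^{1+\varepsilon}\le s_ht .$$
*Then there is a prior on pairs $(h,x)$ satisfying Assumptions 1 and 2, with resulting data law $\mathbb P_1$, such that:*

*(a) Every real polynomial $p$ of degree at most $c\log M$ in the real and imaginary parts of $(y,A)$ satisfies*
$$|\mathbb E_1p-\mathbb E_0p|\le M^{-c}\sqrt{\operatorname{Var}_0p}.$$

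*(b) Let $\sigma\ge M^{-c\log M}$, and let an algorithm make at most $M^{c\log M}$ adaptive queries to $\mathrm{VSTAT}(M)$. With probability $1-o(1)$, the oracle may answer every query by its mean under $\mathbb P_0$. Against this oracle, any unit vector $\tilde x$ returned by the algorithm has $\mathbb E|\langle\tilde x,x\rangle|^2=o(1)$.*

The obstruction is computational. Once $M\ge L^5s_x$, Lemma 8(d) shows that exhaustive maximization of $|w^{\mathsf H}Z\bar v|$ over sparse unit vectors finds both directions up to error $o(1)$. Under $\mathbb P_0$, the Gaussian bound in the proof of that lemma makes the maximum $o(1)$. Hence any sparse estimates with constant correlation to $h$ and $x$ distinguish $\mathbb P_1$ from $\mathbb P_0$, which is the task in part (a).

### 4.2 Upper Bounds

**Theorem 3.** *Suppose Assumptions 1–3 hold, $\sigma\le L^{-8}$, and*
$$M\ge CL^{22}(s_x+s_ht)$$
*for a sufficiently large absolute constant $C$. With probability $1-O(M^{-10})$, Algorithms 1 and 2 satisfy*
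$$d_k\le2^{-k}+L^4\sigma\qquad\text{for all }k\ge0. \tag{2}$$
*If $t$ is taken to be $\min\{s_x,\sqrt N\}$, then Assumption 2 may be replaced by $\|\hat h\|_\infty\le\Lambda$.*

For $N\ge s_x^2$, Theorems 2 and 3 give the following thresholds, up to factors $M^\varepsilon$ and powers of $L$. The term $s_x$ is necessary by counting unknowns.

| Ripple | Threshold for $M$ |
|---|---|
| $0\le\tau\le s_x^{-1/2}$ | $s_hs_x$ |
| $s_x^{-1/2}\le\tau\le s_h^{-1/2}$ | $s_x+s_h/(\mu-1)^2$ |
| $\tau=s_h^{-1/2}$ | $s_x+s_h^2$ |

For example, take $s_h=M^{1/3}$, $s_x=M^{5/6}$ and $N=M^2$. The lower bound applies for $\tau\le M^{-1/3-\varepsilon}$, and the algorithm succeeds for $M^{-1/3+\varepsilon}\le\tau\le M^{-1/6}$. Since about $s_hs_x$ measurements suffice for every kernel [6], the first row is the worst case over all sparse kernels.

Random kernels behave like the last row.

**Theorem 4.** *Fix $\varepsilon,C_h\in(0,1]$ and let $M$ be prime. Let $h=\sum_{a=1}^{s_h}c_ae_{n_a}$ have independent uniform positions, independent uniform phases, and fixed moduli $|c_a|\ge C_h/\sqrt{s_h}$ with $\sum_a|c_a|^2=1$. Let $A,\nu,x$ be as in Assumption 1, with $\sigma\le L^{-8}$. There are $C,c>0$, depending only on $\varepsilon$ and $C_h$, such that if $M\ge CL^{22}(s_x+s_h^{2+\varepsilon})$, then (2) holds with probability $1-O(M^{-c})$ after at most $M^C$ explicit candidates are added to $\mathcal W$.*

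**Remark (minimum amplitude).** The support guarantee of [1] also assumes that all nonzero taps have size at least of order $s_h^{-1/2}$. The kernels of Theorem 1 need not satisfy this, but they are close to kernels that do.

Let $\tau=0$ and $M\ge s_x$, and apply Theorem 2 with sparsity $s'=\lfloor s_hM^{-\varepsilon/2}\rfloor$ and exponent $\varepsilon/3$. Round each tap smaller than $s_h^{-1/2}$ to $0$ or $\pm s_h^{-1/2}$, independently and without bias. By Hoeffding's inequality, some rounding changes every $\hat h_j$ by at most $C\sqrt{s'\log M/s_h}\le M^{-\varepsilon/5}$. The hard data are then observations of the rounded kernel with a relative perturbation $O(M^{-\varepsilon/5})$. So, with $s_h$ read as an upper bound on the number of taps, the amplitude condition does not help algorithms that are stable under small bounded perturbations.

## 5 Conclusions and Discussions

Spectral flatness helps local refinement, but it removes information that makes initialization cheap. For all-pass kernels with an echo, we have matched upper and lower bounds on this cost.

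Theorem 2 is unconditional for the two classes of algorithms it covers, and is only evidence for general polynomial-time algorithms. Its quasipolynomial order is right for our prior, which contains $M^{O(\log M)}$ kernels that could all be tried as candidates. A polynomial gap above $s_x+s_h^2$ requires an overcomplete dictionary, because $s_h\sqrt N\le\max\{s_h^2,M\}$ when $N\le M$. We have not optimized the logarithmic factors.

Two questions remain open. The first is whether the product is necessary under the minimum-amplitude condition when the noise is exactly white. The second is whether some other prior on sparse kernels requires more than quasipolynomial time just below the product.

## References

[1] M. Chen, H. Lan, and Z. Zhao. Sparse blind deconvolution via thresholded Wirtinger flow. *NeurIPS*, 2026.

[2] A. Ahmed, B. Recht, and J. Romberg. Blind deconvolution using convex programming. *IEEE Trans. Inf. Theory*, 2014.

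[3] X. Li, S. Ling, T. Strohmer, and K. Wei. Rapid, robust, and reliable blind deconvolution via nonconvex optimization. *Appl. Comput. Harmon. Anal.*, 2019.

[4] S. Pinilla and K. Egiazarian. Blind deconvolution via invex optimization. arXiv:2612.49735.

[5] K. Lee, Y. Li, M. Junge, and Y. Bresler. Blind recovery of sparse signals from subsampled convolution. *IEEE Trans. Inf. Theory*, 2017.

[6] A. Flinth, I. Roth, and G. Wunder. Bisparse blind deconvolution through hierarchical sparse recovery. *Adv. Comput. Math.*, 2025.

[7] K. Lee, Y. Wu, and Y. Bresler. Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. *IEEE Trans. Inf. Theory*, 2018.

[8] J. Geppert, F. Krahmer, and D. Stöger. Sparse power factorization: balancing peakiness and sample complexity. arXiv:1804.09097.

[9] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

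[10] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.

[11] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.

[12] D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

[13] A. Bandeira, D. Kunisky, and A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

[14] K. Jaganathan and B. Hassibi. Reconstruction of integers from pairwise distances. arXiv:1212.2386.

[15] A. Benveniste, M. Goursat, and G. Ruget. Robust identification of a nonminimum phase system. *IEEE Trans. Automat. Control*, 1980.

[16] D. Huffman. The generation of impulse-equivalent pulse trains. *IRE Trans. Inf. Theory*, 1962.

[17] E. Bombieri and J. Bourgain. On Kahane's ultraflat polynomials. *J. Eur. Math. Soc.*, 2009.

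[18] D. Gabor. A new microscopic principle. *Nature*, 1948.

[19] Y. Deshpande and A. Montanari. Sparse PCA via covariance thresholding. *J. Mach. Learn. Res.*, 2016.

## A Computations

### A.1 Power Spectrum of a Kernel with an Echo

An all-pass $g$ has at most 15 entries larger than $\frac14$ in modulus. Since $\|g\circledast g\|^2\le1+M^{-2}$, at most 4 entries of $g\circledast g$ exceed $\frac12$, and each excludes at most two delays. So at most 23 delays are inadmissible.

Under Assumption 2, put $V_j=e^{2\pi ijn_0/M}\hat g_j$. The shifted kernel $h_{n_0+\cdot}$ has transform $V+\tau$, so
$$|\hat h_j|^2=1+\tau^2+2\tau\operatorname{Re}V_j+O(M^{-2}). \tag{3}$$
The averages over $j$ of $V_j$, $V_j^2$ and $|V_j|^2$ are $g_{n_0}$, $(g\circledast g)_{2n_0}$ and $1$.

Define $u$ by $\hat u=2\operatorname{Re}(V-g_{n_0})$. Then $u_0=0$ and $u_l=g_{n_0+l}+\overline{g_{n_0-l}}$ for $l\ne0$, so $u$ is $2s_h$-sparse. Moreover,
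$$\|u\|^2=2+2\operatorname{Re}(g\circledast g)_{2n_0}-4(\operatorname{Re}g_{n_0})^2\ge\tfrac34,\qquad \operatorname{Re}\langle u,h_{n_0+\cdot}\rangle=\tfrac12\|u\|^2. \tag{4}$$

By (3), $|\hat h|^2=\|h\|^2+\tau\hat u+O(M^{-2})$. The real vector $\hat u$ has mean zero and $|\hat u|\le3$, so $\frac34\le\|\hat u\|_M^2\le6\max_j\hat u_j$. This gives $\mu-1\asymp\tau$ for $1/M\le\tau\le1$.

### A.2 Inner Products of Gaussian Laws

Write $\mathbb E_\Delta$ for expectation under $\mathcal{CN}(0,I+\Delta)$, where $I+\Delta\succeq0$. The complex Hermite polynomials are defined by
$$\exp(\alpha^{\mathsf H}X+X^{\mathsf H}\beta-\alpha^{\mathsf H}\beta)=\sum_{a,b}H_{a,b}(X)\frac{\bar\alpha^a\beta^b}{\sqrt{a!\,b!}}.$$
They form an orthonormal basis for $\Delta=0$, and $H_{a,b}$ has degree $|a|+|b|$.

**Lemma 5.** *(i) $\mathbb E_\Delta H_{a,b}=0$ unless $|a|=|b|$. The sum $\sum_{|a|=|b|=d}\mathbb E_\Delta H_{a,b}\,\overline{\mathbb E_{\Delta'}H_{a,b}}$ is the coefficient of $z^d$ in $\det(I-z\Delta\Delta')^{-1}$.*

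*(ii) Suppose both covariances are positive definite and $\Delta\Delta'$ has spectral radius below $1$. Then the two likelihood ratios with respect to $\mathcal{CN}(0,I)$ have inner product $\det(I-\Delta\Delta')^{-1}$.*

*Proof.* (i) The generating function has expectation $\exp(\alpha^{\mathsf H}\Delta\beta)$, which gives the first claim. For independent standard complex Gaussian vectors $\alpha,\beta$, the normalized monomials above are orthonormal. The sum therefore equals
$$\frac{\mathbb E\,(\alpha^{\mathsf H}\Delta\beta)^d(\beta^{\mathsf H}\Delta'\alpha)^d}{d!^2}=\frac{\mathbb E\,(\alpha^{\mathsf H}\Delta\Delta'\alpha)^d}{d!}.$$
Finally, $\mathbb E\exp(z\alpha^{\mathsf H}\Delta\Delta'\alpha)=\det(I-z\Delta\Delta')^{-1}$ for small $z$.

(ii) For $z\in[0,1]$, the Hermitian matrix
$$(I+z\Delta)^{-1}+(I+\Delta')^{-1}-I=(I+z\Delta)^{-1}(I-z\Delta\Delta')(I+\Delta')^{-1}$$
is nonsingular. It is positive definite at $z=0$, and hence at $z=1$. The Gaussian integral defining the inner product thus converges, and taking determinants gives its value. □

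## B Proof of Theorem 1

If $s\le M^\varepsilon$, take $g=e_0$. Assume now that $s>M^\varepsilon$, and put $\eta=\varepsilon/6$.

### B.1 A Unimodular Function with Small Coefficients

We claim that there is an absolute constant $C_0$ with the following property. For every integer $B\ge2$, some real odd trigonometric polynomial $\phi$ of degree at most $B$ satisfies
$$\|\phi\|_\infty\le C_0\log B,\qquad \sup_{k\in\mathbb Z}|\chi_k|\le \frac{C_0\log B}{\sqrt B}, \tag{5}$$
where the $\chi_k$ are the Fourier coefficients of $e^{i\phi}$.

Take $\phi(\theta)=\sqrt{8\log B/B}\,\sum_{b=1}^B\gamma_b\sin b\theta$ with independent standard real Gaussians $\gamma_b$. Its variance at $\theta$ is
$$4\log B\Big(1-\frac1B\sum_{b=1}^B\cos2b\theta\Big).$$
This is always at most $8\log B$. Since $|\sum_b\cos2b\theta|\le1/|\sin\theta|$, it is at least $2\log B$ when $|\sin\theta|\ge2/B$. The remaining angles have normalized measure at most $2/B$. Hence $|\mathbb E\chi_k|\le3/B$.

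By Cauchy–Schwarz, $\chi_k$ is a $2\sqrt{\log B/B}$-Lipschitz function of $(\gamma_b)$. Gaussian concentration gives the second bound in (5) for all $|k|\le B^2$, with probability at least $3/4$. By Bernstein's inequality $\|\phi'\|_\infty\le B\|\phi\|_\infty$, the supremum of $|\phi|$ is at most twice its maximum on a grid of $O(B)$ points. So the first bound also holds with probability at least $3/4$.

Fix an outcome in both events. For $|k|>B^2$, integration by parts gives $|\chi_k|\le\|\phi'\|_\infty/|k|\le C_0\log B/B$. This proves the claim.

### B.2 Construction of the Kernels

Put $J=\lceil\log^2B\rceil$, $R=BJ$ and $Q=22R$. Fix $B=B(\varepsilon,K)$ so large that
$$\frac{C_0\log B}{\sqrt B}\le Q^{-1/2+\eta},\qquad J\ge e^2C_0\log B,\qquad J\ge\frac{4K}{\varepsilon}\log Q,\qquad Q\ge\frac2\eta .$$
Let $m=\lfloor\log s/\log Q\rfloor$. Then $m\asymp\log M$ and $M^{\varepsilon/2}\le s/Q\le Q^m\le s$.

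On the $m$-dimensional torus define
$$\Phi(\theta)=\sum_{a=1}^m\phi(\theta_a),\qquad P(\theta)=\sum_{b=0}^{Jm-1}\frac{(i\Phi(\theta))^b}{b!}=\sum_{k\in\mathbb Z^m}P_ke^{ik\cdot\theta}.$$
The $P_k$ are real because $\Phi$ is real and odd. They vanish for $\|k\|_1>Rm$. Taylor's theorem gives
$$\|P-e^{i\Phi}\|_\infty\le\Big(\frac{eC_0\log B}{J}\Big)^{Jm}\le e^{-Jm}\le\min\{M^{-2K},Q^{-m/2}\}. \tag{6}$$
The Fourier coefficients of $e^{i\Phi}$ are the products $\chi_{k_1}\cdots\chi_{k_m}$. Therefore
$$\max_k|P_k|^2\le4Q^{-m(1-2\eta)}\le4QM^\eta/s. \tag{7}$$
For integers $T\ge d\ge1$ we also have the count
$$\#\{k\in\mathbb Z^d:\|k\|_1\le T\}\le2^d\binom{T+d}{d}\le(11T/d)^d. \tag{8}$$

Let $W=\lfloor M/(5Rm)\rfloor$, and draw $n$ uniformly from $\{-W,\dots,W\}^m$. Define
$$g^0=\sum_kP_k\,e_{k\cdot n\bmod M},\qquad g=g^0/\|g^0\|,$$
and let $\pi$ be the law of $g$.

By (8), $g$ has at most $(11R)^m\le s$ taps. Replacing $n$ by $-n$ reverses time. Since $\hat g^0_j=P(-2\pi jn/M)$, (6) and Parseval's identity show that $|\hat g^0_j|$ and $\|g^0\|$ are within $M^{-2K}$ of $1$. The required flatness follows.

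### B.3 Cross-Correlation

Let $n'$ be an independent copy of $n$, and put
$$\mathcal K=\{k\in\mathbb Z^{2m}:\|k\|_1\le4Rm\},\qquad X=\#\{k\in\mathcal K:k\cdot(n,n')=0\}.$$
The $l$-th entry of $g^0\circledast g'^0$ is the sum of $P_kP_{k'}$ over the solutions of $k\cdot n+k'\cdot n'\equiv l\pmod M$ with $\|k\|_1,\|k'\|_1\le Rm$. Two solutions differ by an element of $\mathcal K$ whose inner product with $(n,n')$ is divisible by $M$. That inner product is zero, because $4RmW<M$.

So the sum has at most $X$ terms. In the same way, each entry of $g^0$ is a sum of at most $X$ coefficients. By (7),
$$\max\{\|g\|_\infty^2,\ \|g\circledast g'\|_\infty\}\le8QX^2M^\eta/s. \tag{9}$$

It remains to bound $X$. By (8), $|\mathcal K|\le Q^{2m}\le s^2\le M$. Let $d=\lceil\eta m\rceil$. A subspace of $\mathbb R^{2m}$ of dimension at most $d$ projects injectively onto some $d$ coordinates. By (8), the number of points of $\mathcal K$ in it is at most
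$$(44Rm/d)^d\le(2Q/\eta)^d\le Q^{2d}\le Q^2M^\eta\le M^{2\eta}.$$

Suppose $X\ge2M^{2\eta}$. Choosing vectors one at a time outside the span of the previous ones, we find at least $M^{2\eta d}$ linearly independent ordered $d$-tuples in $\mathcal K$ that are orthogonal to $(n,n')$.

A fixed independent $d$-tuple is orthogonal to $(n,n')$ with probability at most $(2W+1)^{-d}$, since the equations determine $d$ coordinates from the others. The expected number of such tuples is thus at most
$$\Big(\frac{|\mathcal K|}{2W+1}\Big)^d\le(5Rm)^d\le M^{\eta d}.$$
Markov's inequality gives $\mathbb P(X\ge2M^{2\eta})\le M^{-\eta d}\le M^{-c\log M}$. Outside this event, (9) is at most $32QM^{5\eta}/s\le M^\varepsilon/s$. □

## C Proof of Theorem 2

### C.1 The Prior and Its Overlaps

Put $\eta=\varepsilon/8$, $\gamma=M^{-\varepsilon/5}$ and $s=\min\{s_h-1,\lfloor\sqrt M\rfloor\}$. The hypotheses give
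$$t\ge M^{(1+\varepsilon)/2},\qquad st\ge\tfrac12M^{1+\varepsilon/2},\qquad\tau^2\le1/t\le1/s. \tag{10}$$
Draw $g$ from Theorem 1 with sparsity $s$, exponent $\eta$ and $K=2$. Draw $n_0$ uniformly among its admissible delays, and set $h=g+\tau e_{n_0}$. Independently, give $x$ a uniform support of size $s_x$ and entries of modulus $s_x^{-1/2}$ with independent uniform phases.

Take two independent draws, and put $\rho=\langle x',x\rangle$. The supports of $x$ and $x'$ share at least $k$ points with probability at most $(es_x^2/(Nk))^k$. So they share at most $M^\eta(1+s_x^2/N)$ points, except with probability $e^{-M^\eta}$. Hoeffding's inequality for the phases then gives $|\rho|\le2M^\eta/t$, except with probability $4e^{-M^\eta/4}$.

Call the pair of draws *good* if this bound on $\rho$ holds and
$$\|g\|_\infty^2,\quad\|g'\|_\infty^2,\quad\|g\circledast g'\|_\infty,\quad\|g\circledast\check g'\|_\infty\ \le\ M^\eta/s,$$
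where $\check g'$ is the time reversal of $g'$. By Theorem 1, the pair is good except with probability at most $\beta:=M^{-c_1\log M}$, for some $c_1>0$.

Let $\omega^2=1+\tau^2+\sigma^2$. Under $\mathbb P_0$, the vectors $(y_j/\omega,a_j)$ are standard complex Gaussians. Given $(h,x)$, they are independent circular Gaussians with covariance $I+\Delta_j$, where
$$\Delta_j=\begin{pmatrix}b_j&\Gamma_jx^\top\\ \bar\Gamma_j\bar x&0\end{pmatrix},\qquad \Gamma_j=\frac{\hat h_j}{\omega},\qquad b_j=\frac{2\tau\operatorname{Re}V_j}{\omega^2}+O(M^{-2}).$$
The formula for $b_j$ comes from (3).

The range of $\Delta_j\Delta_j'$ lies in the span of $(1,0)$ and $(0,\bar x)$. In this basis it acts by
$$\begin{pmatrix}b_jb_j'+\Gamma_j\bar\Gamma_j'\rho& b_j\Gamma_j'\bar\rho\\ b_j'\bar\Gamma_j&\bar\Gamma_j\Gamma_j'\bar\rho\end{pmatrix}.$$
It therefore has at most two nonzero eigenvalues, and they satisfy
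$$\lambda_{j1}+\lambda_{j2}=b_jb_j'+2\operatorname{Re}(\Gamma_j\bar\Gamma_j'\rho),\qquad\lambda_{j1}\lambda_{j2}=|\Gamma_j\Gamma_j'\rho|^2.$$
In particular $|\lambda_{ji}|\le C(\tau^2+|\rho|+M^{-4})\le C$ for every pair of draws.

For a good pair, $|\langle h',h\rangle|\le4M^\eta/s$ by (10). The averages of $V_jV_j'$ and $V_j\bar V_j'$ are entries of $g\circledast g'$ and $g\circledast\check g'$. Hence the average of $\operatorname{Re}V_j\operatorname{Re}V_j'$ has modulus at most $M^\eta/s$. Summing the traces gives
$$\Big|\sum_{j,i}\lambda_{ji}\Big|\le CM(\tau^2+|\rho|)\frac{M^\eta}{s}+\frac CM\le\frac{CM^{1+2\eta}}{st}+\frac CM.$$
With (10), every good pair therefore satisfies
$$\Big|\sum_{j,i}\lambda_{ji}\Big|\le\gamma,\qquad\max_{j,i}|\lambda_{ji}|\le\frac{\gamma}{\sqrt{2M}}. \tag{11}$$

### C.2 Low-Degree Polynomials

Expand a polynomial $p$ of degree at most $D$ in the Hermite basis. By Cauchy–Schwarz and Lemma 5(i),
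$$|\mathbb E_1p-\mathbb E_0p|^2\le\operatorname{Var}_0(p)\cdot\mathbb E\sum_{1\le d\le D/2}f_d .$$
The expectation on the right is over the two draws, and
$$\sum_df_dz^d=\prod_{j,i}(1-z\lambda_{ji})^{-1}=\exp\Big(\sum_{k\ge1}\frac{z^k}{k}\sum_{j,i}\lambda_{ji}^k\Big).$$

For a good pair, (11) gives $|\sum_{j,i}\lambda_{ji}^k|\le\gamma^k$ for every $k\ge1$. Comparing coefficients with $(1-\gamma z)^{-1}$ yields $|f_d|\le\gamma^d$. For an arbitrary pair, $f_d$ is a sum of at most $(2M)^d$ products of $d$ eigenvalues, so $|f_d|\le(CM)^d$. Thus
$$\mathbb E\sum_{1\le d\le D/2}f_d\le\frac{\gamma}{1-\gamma}+\beta D(CM)^{D/2}\le2\gamma$$
for $D\le c_1\log M$. This proves (a).

### C.3 Statistical Queries

Take $c\le c_1/8$, so that $\sigma\ge\beta^{1/8}$. For $\vartheta=(h,x)$, the likelihood ratio of one measurement is at most $3\sigma^{-2}e^{|y_j|^2/\omega^2}$. Let $\mathcal L_\vartheta$ be this ratio multiplied by the indicator of $|y_j|^2\le9\omega^2\log M$.

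Since $1+b_j\le3$, the truncation removes mass at most $M^{-3}$. Also $\mathcal L_\vartheta\le3\beta^{-1/4}M^9$. For a good pair, Lemma 5(ii) and (11) give
$$\mathbb E_0\mathcal L_\vartheta\mathcal L_{\vartheta'}\le\frac1M\sum_j\frac{1}{(1-\lambda_{j1})(1-\lambda_{j2})}\le1+\frac{2\gamma}M.$$

Fix a query $q$, with mean $q_\vartheta$ under $\vartheta$ and mean $q_0$ under $\mathbb P_0$. Let $\Theta$ be the set of $\vartheta$ for which $q_\vartheta-q_0$ exceeds the tolerance of the oracle. For $\vartheta\in\Theta$,
$$\operatorname{Var}_0q\le q_0(1-q_0)\le q_\vartheta(1-q_\vartheta)+(q_\vartheta-q_0)\le2M(q_\vartheta-q_0)^2.$$
Hence
$$q_\vartheta-q_0\ge\max\Big\{\frac1M,\sqrt{\frac{\operatorname{Var}_0q}{2M}}\Big\}. \tag{12}$$

Suppose $\Theta$ has prior mass at least $\beta^{1/4}$, and let $\bar{\mathcal L}$ be the average of $\mathcal L_\vartheta$ over $\Theta$. Two draws conditioned on $\Theta$ fail to be good with probability at most $\beta^{1/2}$. Therefore
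$$\mathbb E_0(\bar{\mathcal L}-1)^2\le\frac{2\gamma}M+3\beta^{1/4}M^9+2M^{-3}\le\frac{3\gamma}M.$$
By Cauchy–Schwarz, the average of $q_\vartheta-q_0$ over $\Theta$ is at most $\sqrt{3\gamma\operatorname{Var}_0(q)/M}+M^{-3}$. This contradicts (12). The same argument applies to $1-q$. So $q_0$ is a valid answer outside a set of prior mass $2\beta^{1/4}$.

Fix the random seed of the algorithm and run it with the answers $q_0$. Its queries and its output are then independent of $\vartheta$. By a union bound over at most $\beta^{-1/8}$ queries, all answers are valid with probability at least $1-2\beta^{1/8}$. A fixed unit vector has $\mathbb E|\langle\tilde x,x\rangle|^2=1/N$, and $N\ge t^2\ge M$. This proves (b). □

## D Proof of Theorem 3

We first show that one good candidate is enough. The proof uses Lemmas 7 and 8 of Appendix F.

**Lemma 6.** *Suppose Assumption 1 holds, $\|\hat h\|_\infty\le\Lambda$, $\sigma\le L^{-8}$ and $0<\rho_0\le1$. Suppose also that*
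$$M\ge L^{22}\big(s_h^2+(s_h+s_x)/\rho_0^2\big).$$
*On the event of Lemma 8, (2) holds for every list of $2s_h$-sparse unit vectors that contains some $w$ with $|\langle w,h\rangle|\ge\rho_0$. The list may depend on the data.*

In the notation of Lemma 8, the hypothesis gives $\delta\le\rho_0L^{-9}$, and part (e) becomes $\|\hat w1_\Omega\|_M\le3\kappa$. The event of that lemma is unchanged when $(h,x)$ is replaced by $(\alpha h,\bar\alpha x)$ with $|\alpha|=1$. We prove Lemma 6 in D.1 and D.2.

### D.1 Closeness to Ground Truth

By Lemmas 7 and 8(d), every candidate satisfies
$$\|\mathcal T_{s_x}(Z^\top\bar w)-\langle w,h\rangle x\|\le2\delta,\qquad\|h_w-\langle x_w,x\rangle h\|\le2\delta.$$
For the good candidate, $x_w$ is within $4\delta/\rho_0$ of a unimodular multiple of $x$. Hence $|\langle x_w,x\rangle|\ge1-8\delta^2/\rho_0^2$.

The selected pair maximizes $\|h_w\|$, and $\|h\|\ge\frac12$. It therefore satisfies $|\langle x^0,x\rangle|\ge1-8\delta^2/\rho_0^2-8\delta$. Taking $\alpha$ to be the phase of $\langle x^0,x\rangle$ gives
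$$d_0\le C(\delta/\rho_0+\sqrt\delta)\le L^{-4}.$$

### D.2 Error Contraction

Assume $d_k\le L^{-4}$, and rotate the ground truth so that $\alpha=1$ attains $d_k$. Write $H=\hat h$, $\xi=Ax$, $p=h-h^k$ and $q=x-x^k$.

**Update of $x$.** Put $\psi=\min\{|\hat p|,\Lambda\}$ entrywise. Where $|\hat p|\le\Lambda$ there is no clipping, so $G=H-\hat p$. Elsewhere $|G-H|\le\min\{|\hat p|,3\Lambda\}$. In both cases
$$|\bar G(H-G)-\bar H\hat p|\le3\psi|\hat p|,\qquad\big||G|^2-|H|^2\big|\le9\Lambda\psi.$$
Consequently
$$\bar G(y-G\,Ax^k)=\bar H\hat p\,\xi+|H|^2Aq+\sigma\bar G\nu+\mathrm{Rem},\qquad|\mathrm{Rem}|\le9\Lambda\psi\,(|\hat p|+|Aq|).$$

We pair each term with $Av$, for a $2s_x$-sparse unit vector $v$.

- By Lemma 8(b), the first term gives $\langle v,x\rangle\langle\xi,\bar H\hat p\,\xi\rangle_M+O(\delta d_k)$. Here $|\langle\xi,\bar H\hat p\,\xi\rangle_M|\le2\Lambda^2d_k$.
- By Lemma 8(b), the second term gives $\|h\|^2\langle v,q\rangle+O(\delta d_k)$.
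- By Lemma 8(a), the third term gives $O(L\sigma)$.
- We have $\psi|Av|\le\Lambda|\hat p|+\Lambda(|Av|-\Lambda)_+$, so $\|\psi Av\|_M\le\Lambda(d_k+\delta)$. By Cauchy–Schwarz, the remainder gives $O(L(d_k+\delta)d_k)$.

Also $\|h\|^2/\|h^k\|^2=1+O(d_k)$. Let $z$ be the argument of $\mathcal U_{s_x}$ in Algorithm 2, and let $b=\langle\xi,\bar H\hat p\,\xi\rangle_M/\|h^k\|^2$. Then $|b|\le CLd_k\le\frac12$, and
$$|\langle v,z-(1+b)x\rangle|\le E_k:=CL\big((d_k+\delta)d_k+\sigma\big).$$
Lemma 7 gives $\|x^{k+1}-\alpha x\|\le8E_k$, where $\alpha$ is the phase of $1+b$ and $|\alpha-1|\le CLd_k$.

**Update of $h$.** Replace the ground truth by $(\bar\alpha h,\alpha x)$, and redefine $H$, $\xi$, $p=h-h^k$ and $q=x-x^{k+1}$ accordingly. Now $\|p\|\le CLd_k$ and $\|q\|\le8E_k$. There are three kinds of frequencies.

- If $|\zeta_j|\ge\kappa$, then $|U_j-H_j|\le\Lambda(|(Aq)_j|+\sigma)/\kappa$.
- If $|\zeta_j|<\kappa$ and $j\in\Omega$, then $|U_j-H_j|=|\hat p_j|$.
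- If $|\zeta_j|<\kappa$ and $j\notin\Omega$, then $|(Aq)_j|\ge\kappa$, while the error after clipping is at most $3\Lambda$.

Clipping never increases the distance to $H_j$. Hence
$$|\operatorname{clip}(U)-H|\le|\hat p|1_\Omega+3\Lambda(|Aq|+\sigma)/\kappa.$$
Lemmas 7 and 8(a,e) now give $\|h^{k+1}-h\|\le6\kappa\|p\|+C\Lambda(\|q\|+\sigma)/\kappa$.

Combining the two updates, for large $L$,
$$d_{k+1}\le CL^{-1}d_k+CL^{7/2}\big((d_k+\delta)d_k+\sigma\big)\le\tfrac12d_k+\tfrac12L^4\sigma.$$
This preserves the bound $d_k\le L^{-4}$ and implies (2). Lemma 6 is proved. □

### D.3 A Good Candidate Exists

Assumptions 2 and 3 imply $\|\hat h\|_\infty\le2\le\Lambda$. Since $s_h\le t\le s_x$, the sample size in Theorem 3 meets the hypothesis of Lemma 6 in each case below.

**Case $t=s_x$.** Some $l$ has $|h_l|\ge1/(2\sqrt{s_h})$. The candidate $e_l$ works with $\rho_0=1/(2\sqrt{s_h})$.

**Case $t=\sqrt N$.** Take the same $l$, and write $\tilde h=Z\bar x$. Lemma 8(c) gives $|\tilde h_l|\ge1/(4\sqrt{s_h})$. By Lemma 8(c,f),
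$$\big\|Ye_l/\overline{\tilde h_l}-h\big\|_\infty\le CL/\sqrt M+CL^2\sqrt{s_hN}/M.$$
By Lemma 7, the error after thresholding is $O(L\sqrt{s_h/M}+L^2s_h\sqrt N/M)=o(1)$. So (W2) contains a candidate with $\rho_0=\frac13$.

**Case $t=\tau^{-2}$.** By Appendix A.1 and Lemma 8(c), $\|\tilde r-\tau u\|_\infty\le CL^{3/2}/\sqrt M$. Lemma 7 gives
$$\|\mathcal T_{2s_h}(\tilde r)-\tau u\|\le CL^{3/2}\sqrt{s_h/M}=o(\tau).$$
By (4), a shift of $u/\|u\|$ has inner product at least $\sqrt3/4$ in modulus with $h$. So (W3) contains a candidate with $\rho_0=\frac13$.

The first two cases use Assumption 2 only through $\|\hat h\|_\infty\le\Lambda$. This proves the last sentence of the theorem as well. □

## E Proof of Theorem 4

We intersect shifted difference sets, as in [14]. Write $s=s_h$, fix an integer $k>2/\varepsilon$, and let $T=2\cdot4^k$. With probability $1-O(M^{-c})$ the positions are distinct, and Hoeffding's inequality for the phases gives $\|\hat h\|_\infty\le\Lambda$. By Lemma 6, it suffices to find a candidate with constant correlation. If $s\le2T$, then (W1) contains one, so assume $s>2T$.

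Let $S$ be the support of $h$, and let $\mathcal D=\{l:|\tilde r_l|\ge C_h^2/(2s)\}$. By Lemma 8(c), $|\tilde r_l-r_l|\le C_h^2/(4s)$ for $l\ne0$. Hence $\mathcal D\subset(S-S)\setminus\{0\}$.

For each $(l_1,\dots,l_T)\in\mathbb Z_M^T$, define $w_l$ to be the phase of $\tilde r_{l-l_1}$ if $l-l_i\in\mathcal D$ for all $i$, and $w_l=0$ otherwise. Add $w/\|w\|$ to the list whenever $w$ is nonzero and $s$-sparse. We study the choice $l_i=n_i$.

**The support of $w$ lies in $S$.** Suppose $w_l\ne0$ and $l\notin S$. For each $i\le T$ we have $l=n_i+n_a-n_b$ for some $a,b$ with $b\notin\{i,a\}$. A coefficient vector $e_i+e_a-e_b\in\mathbb F_M^s$ can arise from at most two values of $i$. So $l$ has at least $4^k$ distinct representations.

These vectors have entries in $\{-1,0,1,2\}$, and an affine space of dimension $k-1$ contains at most $4^{k-1}$ such vectors. Hence $k+1$ of them are affinely independent. A fixed affinely independent family has equal inner products with $(n_1,\dots,n_s)$ with probability $M^{-k}$. Since $s^{2+\varepsilon}\le M$ and $k\varepsilon>2$, the union bound is $(Ts^2)^{k+1}M^{-k}=O(M^{-c})$.

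**The correlation is large.** Call $a>T$ *regular* if each $n_a-n_i$ with $i\le T$ has only one representation as a difference of two positions. This fails with probability at most $Ts^2/M$. By Markov's inequality, the irregular indices carry at most a tenth of $\sum_{a>T}|c_a|$, with probability $1-O(M^{-c})$.

For regular $a$ we have $r_{n_a-n_i}=c_a\bar c_i$ for all $i\le T$. So $w_{n_a}\ne0$, and its argument is within $\arcsin\frac14$ of that of $c_a\bar c_1$. Also $w_{n_i}=0$ for $i\le T$, because $0\notin\mathcal D$. Therefore
$$|\langle w,h\rangle|\ge0.7\sum_{a>T}|c_a|\ge C_h\sqrt s/3.$$
Since $\|w\|\le\sqrt s$, Lemma 6 applies with $\rho_0=C_h/3$. □

## F Supporting Lemmas

**Lemma 7.** *Let $u$ be $s$-sparse. If $|\langle v,z-u\rangle|\le E$ for all $2s$-sparse unit vectors $v$, then $\|\mathcal T_s(z)-u\|\le2E$.*

*Proof.* Let $I$ be the union of the supports of $u$ and $\mathcal T_s(z)$. The vector $\mathcal T_s(z)$ is a best $s$-term approximation of the restriction $z_I$. So $\|\mathcal T_s(z)-z_I\|\le\|u-z_I\|\le E$, and the triangle inequality finishes the proof. □

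**Lemma 8.** *Suppose Assumption 1 holds, $\|\hat h\|_\infty\le\Lambda$, and $\delta:=L^2\sqrt{(s_h+s_x)/M}\le1$. Put $H=\hat h$, $\xi=Ax$, $v_\perp=v-\langle x,v\rangle x$ and $\Omega=\{j:|\xi_j|<2\kappa\}$. With probability $1-O(M^{-10})$, the following hold for all $2s_h$-sparse unit $w$ and all $2s_x$-sparse unit $v,v'$:*

*(a) $\|\xi\|_\infty,\|\nu\|_\infty\le\Lambda$, $\ \|Av\|_M\le2$, and $\|(|Av|-\Lambda)_+\|_M\le\delta$.*

*(b) $\big|\langle Av,|H|^2Av'\rangle_M-\|h\|^2\langle v,v'\rangle\big|\le\delta$, and $|\langle Av_\perp,\bar H\hat w\,\xi\rangle_M|\le\delta$.*

*(c) $\|Z\bar x-h\|_\infty\le CL/\sqrt M$, and $\max_{l\ne0}|\tilde r_l-r_l|\le CL^{3/2}/\sqrt M$.*

*(d) $|w^{\mathsf H}Z\bar v-\langle w,h\rangle\langle v,x\rangle|\le\delta$.*

*(e) $\|\hat w1_\Omega\|_M^2\le4\kappa^2+Cs_h\sqrt{L/M}$.*

*(f) Every entry of $Y-(Z\bar x)(Z\bar x)^{\mathsf H}$ has modulus at most $CL^2\sqrt N/M$.*

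*Proof.* With the required probability, all entries of $A$, $\xi$ and $\nu$ are at most $\Lambda$ in modulus. Then $\|y\|_\infty\le2\Lambda^2$ and $\|y\|_M\le3\Lambda$.

The sparse triples $(w,v,v')$ have an $(MN)^{-4}$-net of size $e^{C(s_h+s_x)L}$. On the event above, the quantities in (a), (b) and (d) are $O(\Lambda^4MN)$-Lipschitz in the triple. It therefore suffices to bound them at fixed vectors with failure probability $e^{-C'(s_h+s_x)L}$, for a large constant $C'$. At that probability, each deviation below is $O(L^{3/2}\sqrt{(s_h+s_x)/M})$, which is at most $\delta/4$.

(a) Both norms are $M^{-1/2}$-Lipschitz functions of $A$, with means at most $1$ and $e^{-\Lambda^2/2}$ respectively. Apply Gaussian concentration.

(b) The first quantity is a centered average of independent variables with subexponential norm $O(\Lambda^2)$, so Bernstein's inequality applies. The vector $Av_\perp$ is independent of $(\xi,\nu)$. Given $(\xi,\nu)$, the second quantity is a centered Gaussian with variance at most $\Lambda^4/M$.

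(c) We have $Z\bar x=F^{-1}(\bar\xi y)$. The variables $\bar\xi_jy_j$ have mean $H_j$ and subexponential norm $O(\Lambda)$. The variables $|y_j|^2$ have mean $|H_j|^2+\sigma^2$ and subexponential norm $O(\Lambda^2)$. Apply Bernstein's inequality to each entry.

(d) Write
$$w^{\mathsf H}Z\bar v=\langle v,x\rangle\langle w,Z\bar x\rangle+\langle\hat w\,Av_\perp,y\rangle_M.$$
By (c), $|\langle w,Z\bar x-h\rangle|\le\delta/4$. Given $(\xi,\nu)$, the last term is a centered Gaussian with variance at most $4\Lambda^4/M$.

(e) The indicators of $\Omega$ are independent with a common mean $p_0\le4\kappa^2$. Hoeffding's inequality gives $\|F^{-1}1_\Omega-p_0e_0\|_\infty\le C\sqrt{L/M}$. The claim follows from
$$\|\hat w1_\Omega\|_M^2=\sum_{l,l'}\bar w_lw_{l'}(F^{-1}1_\Omega)_{l-l'}$$
and $\|w\|_1^2\le2s_h$.

(f) Complete $x$ to an orthonormal basis $x,v_2,\dots,v_N$. Then
$$ZZ^{\mathsf H}=(Z\bar x)(Z\bar x)^{\mathsf H}+\sum_{i\ge2}(Z\bar v_i)(Z\bar v_i)^{\mathsf H}.$$
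Given $y$, the vectors $Z\bar v_i$ are independent centered Gaussians with covariance $F^{-1}\operatorname{diag}(|y|^2)F^{-\mathsf H}$. Its diagonal entries equal $\|y\|_M^2/M\le CL/M$. Bernstein's inequality bounds every entry of the centered sum by $(CL/M)(\sqrt{NL}+L)\le CL^2\sqrt N/M$. □
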